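# Slowest order-preserving phase response curves for stochastic synchronization by common Poisson noise of any rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly uncoupled phase oscillators can synchronize under common Poisson impulses when the variance $B$ of their phase response curve is given. For curves that preserve the order of phases, we prove that the Lyapunov exponent satisfies

$$-\Lambda\ \ge\ 2\pi^2\lambda B\left(\frac{2\pi}{r+\sqrt{r^2+4\pi^2}}\right)^2,$$

where $\lambda$ is the impulse rate and $r$ is the mean number of impulses per period. The impulses need be neither weak nor sparse, and the coefficient of $B$ is the best possible at every rate. This guarantee is strongest at $2\pi/\sqrt3\approx3.63$ impulses per period. We also estimate the slowest exponent at every amplitude up to an absolute constant. When the entropy of the stationary phase distribution is prescribed instead of $B$, the slowest curves are found exactly from cycles of a Lotka–Volterra system. In the sparse limit, the sinusoid-to-sawtooth curves of Hata, Arai, Galán and Nakao, taken with their smoothness multiplier set to zero, are the slowest order-preserving curves of their amplitude.

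## I. INTRODUCTION

Identical oscillators that receive the same random input can fall into step without being coupled [1–4]. The speed of this process is commonly measured by the Lyapunov exponent $\Lambda$, which is determined by the input statistics and the phase response curve (PRC). Abouzeid and Ermentrout [5] optimized the PRC for weak Gaussian noise. Hata, Arai, Galán and Nakao [6] treated sparse Poisson impulses, with constraints on the squared amplitude $B$ and on the smoothness of the PRC. Their Euler–Lagrange equation has a family of solutions that runs from a sinusoid to a sawtooth.

The shapes of these solutions are explained in Appendix C of Ref. [6] by dropping the smoothness constraint. Without that constraint, however, there is no fastest PRC: a slope close to $-1$ on a short arc makes $\Lambda$ as negative as we like, at little cost in $B$. We will see that the resulting curves solve the opposite problem. Among order-preserving PRCs of their amplitude, they synchronize most slowly.

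How much synchronization, then, does a given amplitude guarantee, and does the guarantee improve if impulses are sent more often? This is the relevant question when the size of an oscillator's response is known but its shape is not. It cannot be answered in the sparse limit. At a finite rate the stationary phase distribution depends on the PRC, and it can avoid the phases at which the impulses contract.

Earlier work settles the sign of $\Lambda$. For random circle diffeomorphisms it is negative unless the maps share an invariant measure, and it can be expressed as a relative entropy [7,8]. Entropy was also used for impulses arriving at uniformly random phases [9], and related identities give lower bounds on Lyapunov exponents of stochastic differential equations [10]. The closest quantitative result is due to Malicet [11]. For random maps in a small smooth neighborhood of Diophantine random rotations, he expands $\Lambda$ to second order and bounds the distance to rotations, after a conjugacy, by a multiple of $|\Lambda|^{1/2}$.

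Here we obtain, for Poisson driving, a bound that holds for all order-preserving PRCs, is stated in the physical phase, and has the sharp constant at every rate. Its sparse limit is the known transport–entropy inequality on the circle, which follows from Refs. [12,13]. The finite-rate bound rests on two further entropy inequalities, one for the waiting time and one for the impulse.

Section II sets up the model. Section III proves the bound, finds the best rate, and describes the slowest PRCs. Section IV discusses the scope of the results. The large-amplitude estimates and the phase-plane analysis are in the Appendix.

## II. POISSON DRIVING AT A FINITE RATE

### A. Phase model

Each oscillator obeys [3,4,6]

$$\dot\theta=\omega+\sum_n G(\theta,c_n)\,\delta(t-t_n),\qquad \theta\in\mathbb R/\mathbb Z,\quad\omega>0. \tag{1}$$

The times $t_n$ form a Poisson process of rate $\lambda$, and we put $r=\lambda/\omega$. The intensities $c_n$ are drawn independently from an arbitrary distribution, and $\langle\cdot\rangle$ denotes the average over it. At an impulse the phase jumps to $F_c(\theta)=\theta+G(\theta,c)$.

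We assume throughout that the PRC is *order preserving*: $G$ is periodic and continuously differentiable in $\theta$, and $F_c'=1+G'>0$. Integrals without limits are over one period. The squared amplitude is measured about the mean,

$$B=\langle \operatorname{Var}G\rangle,\qquad \operatorname{Var}G=\int G^2d\theta-\Big(\int G\,d\theta\Big)^2. \tag{2}$$

For the zero-mean curves of Ref. [6], this is the $B$ used there.

### B. Lyapunov exponent and entropy

The phase gained between impulses, modulo one, has density $K(s)=re^{-rs}/(1-e^{-r})$ on $[0,1)$. Write $KQ$ for the convolution of $K$ with a probability density $Q$. Then $P=KQ$ is positive and absolutely continuous, and it is the unique periodic solution of

$$P'=r(Q-P). \tag{3}$$

Since $K$ is bounded below, the phase just before an impulse is an ergodic Markov chain with a unique stationary density $P$. An impulse of intensity $c$ carries $P$ to the density $Q_c$ defined by $Q_c(F_c)F_c'=P$. Stationarity means $P=KQ$ with $Q=\langle Q_c\rangle$. The Lyapunov exponent is

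$$\Lambda=-\lambda h,\qquad h=-\Big\langle\int P\ln F_c'\,d\theta\Big\rangle. \tag{4}$$

Thus $h$ is the mean logarithmic contraction per impulse. It is well defined, possibly as $+\infty$, because $P$ is bounded and $\ln F_c'\le F_c'$. In proving lower bounds we may assume it is finite.

Let $H[Q]=\int Q\ln Q\,d\theta\ge0$. A change of variables gives

$$H[Q_c]=H[P]-\int P\ln F_c'\,d\theta. \tag{5}$$

Since $H$ is strictly convex,

$$h=\langle H[Q_c]\rangle-H[P]\ \ge\ D[Q], \tag{6}$$

with equality only if $Q_c=Q$ for almost every $c$. Here

$$D[Q]=H[Q]-H[KQ]=\int Q\ln\frac{Q}{KQ}\,d\theta. \tag{7}$$

The two expressions agree because $\int(Q-P)\ln P=r^{-1}\int P'\ln P=0$. Equation (6) is the entropy formula of Ref. [7] for this model.

The construction can be reversed. Given a positive continuous density $Q$ and a real number $\alpha$, define $F$ by

$$\int_0^{F(\theta)}Q=\alpha+\int_0^\theta KQ. \tag{8}$$

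Then $G=F-\theta$ is an order-preserving PRC for a single intensity. Its stationary density is $KQ$, and $h=D[Q]$.

### C. Linear approximation

Define $\kappa>0$ and $\psi\in(0,1/4)$ by

$$\kappa e^{2\pi i\psi}=\int K(s)e^{2\pi is}ds=\frac{r}{r-2\pi i},\qquad\text{so that}\quad \kappa=\frac r{\sqrt{r^2+4\pi^2}}. \tag{9}$$

Take $Q=1+\epsilon\cos2\pi\theta$. Then $KQ=1+\epsilon\kappa\cos2\pi(\theta-\psi)$. For a suitable $\alpha$, Eq. (8) reads

$$F+\frac{\epsilon}{2\pi}\sin2\pi F=\theta+\frac12-\psi+\frac{\epsilon\kappa}{2\pi}\sin2\pi(\theta-\psi).$$

Hence

$$G=\frac12-\psi+\frac{\epsilon(1+\kappa)}{2\pi}\sin2\pi(\theta-\psi)+O(\epsilon^2), \tag{10}$$

$$2\pi^2B=\frac{(1+\kappa)^2}{4}\epsilon^2+O(\epsilon^3),\qquad h=\frac{1-\kappa^2}{4}\epsilon^2+O(\epsilon^3). \tag{11}$$

The remainders are uniform in $r$. For this shifted sinusoid, $h/B\to2\pi^2(1-\kappa)/(1+\kappa)$ as $\epsilon\to0$. We now show that no order-preserving PRC, of any amplitude, has a smaller ratio.

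## III. SLOWEST PHASE RESPONSE CURVES

### A. Sharp bound at every rate

**Theorem 1.** *For every $r>0$, every intensity distribution, and every order-preserving PRC,*

$$-\Lambda\ \ge\ 2\pi^2\lambda B\,\frac{1-\kappa}{1+\kappa}=2\pi^2\lambda B\left(\frac{2\pi}{r+\sqrt{r^2+4\pi^2}}\right)^2. \tag{12}$$

*For each $r$, the coefficient of $B$ cannot be increased, even for impulses of a single intensity.*

We use two classical inequalities on the circle of length one. Wirtinger's inequality is $\int f'^2\ge4\pi^2\operatorname{Var}f$. The logarithmic Sobolev inequality of Weissler and Rothaus [12] is $\int p'^2/p\ge8\pi^2H[p]$, for positive Lipschitz probability densities $p$.

We also need a pointwise bound. For $0\le t\le1$, define $\phi_t$ on $(-1,\infty)$ by $\phi_t''=(1+x)^{t-2}$ and $\phi_t(0)=\phi_t'(0)=0$. Explicitly,

$$\phi_0=x-\ln(1+x),\qquad \phi_1=(1+x)\ln(1+x)-x,\qquad \phi_t=\frac{1+tx-(1+x)^t}{t(1-t)}\quad(0<t<1).$$

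Then

$$\phi_t(x)\ \ge\ \frac{x^2}{2(1+\tau x)},\qquad \tau=\frac{2-t}3, \tag{13}$$

with strict inequality for $x\ne0$. Indeed, both sides vanish at $0$ together with their first derivatives. Their second derivatives are $(1+x)^{-3\tau}$ and $(1+\tau x)^{-3}$, and $(1+x)^\tau<1+\tau x$ for $x\neq0$. The case $t=1$, familiar from Bernstein's inequality, extends to $x=-1$ by continuity.

In both lemmas below, a change of the phase variable absorbs the denominator in Eq. (13) without loss. The first lemma concerns the waiting time.

**Lemma 1.** *Every probability density $Q$ satisfies*

$$H[KQ]\le\kappa^2H[Q]. \tag{14}$$

*Proof.* Assume $H[Q]<\infty$. Put $P=KQ$ and $x=Q/P-1=P'/(rP)\ge-1$. Since $\int Px=0$, Eqs. (7) and (13) give

$$D[Q]=\int P\phi_1(x)\,d\theta\ \ge\ \frac1{2r^2}\int\frac{P'^2}{P\,(1+x/3)}\,d\theta .$$

Introduce the new phase $s=\theta+(\ln P)/(3r)$. It increases by one over a period, and $ds/d\theta=1+x/3\ge2/3$. Define $p(s)=P(\theta(s))$. This function is positive and Lipschitz, because $\ln p=3r(s-\theta(s))$.

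For every continuous $f$,

$$\int f(p)\,ds=\int f(P)\Big(1+\frac{P'}{3rP}\Big)d\theta=\int f(P)\,d\theta,$$

since the extra term is a total derivative. So $p$ is a probability density and $H[p]=H[P]$. Moreover,

$$\int\frac{P'^2}{P\,(1+x/3)}\,d\theta=\int\frac{(dp/ds)^2}{p}\,ds\ \ge\ 8\pi^2H[P].$$

Thus $H[Q]-H[P]\ge(4\pi^2/r^2)H[P]$, which is Eq. (14). ∎

Bounds of this form are called strong data processing inequalities; see Ref. [14] for other noise distributions on compact groups. The second lemma concerns the impulse.

**Lemma 2.** *Suppose that an order-preserving map $F=\theta+G$ carries a positive continuous density $P$ to $Q$. Then, for $0<t<1$,*

$$2\pi^2\operatorname{Var}G\ \le\ \frac{H[P]}t+\frac{H[Q]}{1-t}. \tag{15}$$

*Proof.* Use the phase $s=\theta+\tau G(\theta)$, with $\tau$ as in Eq. (13). Since $GG'$ and $G^2G'$ are total derivatives, $G$ has the same variance with respect to $ds$ as with respect to $d\theta$. Equation (13) and Wirtinger's inequality give

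$$\int\phi_t(G')\,d\theta\ \ge\ \frac12\int\frac{G'^2}{1+\tau G'}\,d\theta=\frac12\int\Big(\frac{dG}{ds}\Big)^2ds\ \ge\ 2\pi^2\operatorname{Var}G.$$

Because $\int G'=0$, it follows that

$$\ln\int(F')^t\,d\theta\ \le\ \int(F')^t\,d\theta-1\ \le\ -2\pi^2t(1-t)\operatorname{Var}G.$$

On the other hand, Jensen's inequality and Eq. (5) give

$$\ln\int(F')^t\,d\theta\ \ge\ \int P\ln\frac{(F')^t}{P}\,d\theta=-(1-t)H[P]-tH[Q].$$

The last two displays imply Eq. (15). ∎

*Proof of Theorem 1.* Put $A=\langle H[Q_c]\rangle$. Lemma 1 and convexity give $H[P]\le\kappa^2A$. Hence $h\ge(1-\kappa^2)A$ by Eq. (6). Apply Lemma 2 to each $F_c$ with $t=\kappa/(1+\kappa)$, and average over $c$:

$$2\pi^2B\ \le\ \frac{1+\kappa}{\kappa}\,\kappa^2A+(1+\kappa)A=(1+\kappa)^2A.$$

Eliminating $A$ gives Eq. (12). Sharpness follows from Eq. (11). ∎

Lemma 1 and Eq. (6) also give a bound in which the PRC does not appear:

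$$-\Lambda\ \ge\ \frac{4\pi^2\omega^2}{\lambda}\,H[P]. \tag{16}$$

The family of Sec. II C shows that this constant is also sharp at every rate.

### B. The best impulse rate

Write $r=2\pi\sinh u$. Then $\kappa=\tanh u$, and the coefficient of $B$ in Eq. (12) is $2\pi^3\omega(e^{-u}-e^{-3u})$. It has a unique maximum, at $e^{2u}=3$. Therefore

$$\max_{\lambda>0}\ \inf_G\ \frac{-\Lambda}{B}=\frac{4\pi^3}{3\sqrt3}\,\omega,\qquad\text{attained only at}\quad \lambda=\frac{2\pi}{\sqrt3}\,\omega. \tag{17}$$

The infimum is over order-preserving PRCs with $B>0$. At this rate $\kappa=1/2$ and $\psi=1/6$, so the infimum is approached by a small sinusoid added to a shift of one third of a cycle.

The result extends to more regular impulse trains. Let the intervals be independent, each consisting of a fixed dead time followed by one or more independent exponential stages of rates $\lambda_1,\dots,\lambda_n$. Let $1/\lambda$ be the mean interval, and let $\kappa_j$ be given by Eq. (9) with $r=\lambda_j/\omega$.

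A rotation does not change $H$, so repeated use of Lemma 1 gives Eq. (14) with $\kappa=\prod_j\kappa_j$. This is also the modulus of the first Fourier coefficient of the new kernel. The proofs above therefore give

$$\inf_G\frac{-\Lambda}{B}=2\pi^2\lambda\,\frac{1-\kappa}{1+\kappa}.$$

None of these trains improves on Eq. (17). Indeed, $(1-\kappa)/(1+\kappa)=\tanh(\tfrac12\ln\kappa^{-1})$, and $\tanh$ is subadditive on $[0,\infty)$, so

$$\frac{1-\kappa}{1+\kappa}\ \le\ \sum_j\frac{1-\kappa_j}{1+\kappa_j}\ \le\ \frac{2\pi\omega}{3\sqrt3}\sum_j\frac1{\lambda_j}\ \le\ \frac{2\pi\omega}{3\sqrt3\,\lambda}.$$

### C. Large amplitudes

We return to Poisson impulses. Order preservation forces $B<1/12$, the value for the sawtooth (Appendix A). Let $h_*(B,r)$ be the infimum of $h$ over all order-preserving PRCs and intensity distributions with squared amplitude $B$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<B<1/12$ and $r>0$,*

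$$\ln(1+X)\le h_*(B,r)\le\ln(1+CX),\qquad X=\frac{B}{(1-12B)(1+r)^2}. \tag{18}$$

*The upper bound is achieved with impulses of a single intensity.*

The proof is in Appendix A. At fixed $r$, Eq. (18) gives $h_*=-\ln(1-12B)+O(1)$ as $B\to1/12$. At fixed $B$, the guaranteed speed $\lambda h_*$ is of order $\omega^2/\lambda$ for large $\lambda$. Very frequent impulses thus give a poor guarantee at every fixed amplitude.

### D. Euler–Lagrange equation

We now determine exact extremals. At a finite rate we prescribe $H[P]$, as suggested by Eq. (16). In the sparse limit we prescribe $B$.

**Theorem 3.** *Let $r>0$ and $0<E<H[K]$. Among order-preserving PRCs with $H[P]=E$, the contraction $h$ has a minimum. The minimizers are exactly the PRCs obtained from Eq. (8), for almost every $c$, with one density $Q$ that is unique up to translation. The constant $\alpha$ may depend on $c$. For some $k>4\pi^2$, the function $b=\ln(Q/KQ)$ is the solution of least period one of*

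$$b''=-(e^b-1)(k+rb'). \tag{19}$$

**Theorem 4.** *Consider the sparse limit, in which $P=1$ in Eq. (4), and normalize $\int G=0$.*

*(i) For a single intensity and each $0<B<1/12$, there is an order-preserving PRC that minimizes $h$, unique up to translation. These minimizers are exactly the order-preserving solutions of least period one of*

$$G''=-kG(1+G')^2,\qquad k>0. \tag{20}$$

*(ii) For equally likely responses $\pm G$ with $|G'|<1$, and $0<B<1/48$, the same holds with*

$$\frac{G''(1+G'^2)}{(1-G'^2)^2}=-kG,\qquad k>0. \tag{21}$$

Equations (20) and (21) are the Euler–Lagrange equations of Ref. [6] with $\nu=0$ and $k=2\mu/\lambda$. We prove Theorem 3 and Theorem 4(i) together. Part (ii) is proved in Appendix D.

*The action.* For $r>0$, put $W[Q]=H[KQ]/r^2$. We denote the sparse limit by $r=0$, and there put

$$P=1,\qquad D=H,\qquad W[Q]=\frac12\sum_{n\ne0}\frac{|\hat Q_n|^2}{(2\pi n)^2}.$$

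In that limit $y=F^{-1}-\theta$ satisfies $y'=Q-1$ and $y\circ F=-G$. The change of variables used in Lemma 2, now with $\tau=1$, gives $W=\frac12\operatorname{Var}y=B/2$.

In both cases we must minimize $D$ at fixed $W$. For $k>0$, consider

$$S_k[Q]=D[Q]-kW[Q]=H[Q]-(k+r^2)W[Q]. \tag{22}$$

On the weakly compact set of probability measures, $H$ is lower semicontinuous, with value $+\infty$ at measures without a density. The functional $W$ is continuous and strictly convex. Hence $S_k$ has a minimizer $Q$.

*The equation.* Let $V$ be the first variation of $W$ at $Q$. It is continuous, and up to an additive constant it is the periodic solution of

$$V-V'/r=r^{-2}\ln P\quad(r>0),\qquad -V''=Q-1\quad(r=0).$$

Convexity gives $W[\tilde Q]\ge W[Q]+\int V(\tilde Q-Q)$. Therefore $Q$ also minimizes $H[\tilde Q]-(k+r^2)\int V\tilde Q$, and so $Q\propto e^{(k+r^2)V}$. Iterating these relations shows that every minimizer is positive and smooth.

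Put $b=\ln(Q/P)$. For $r>0$ we have $(\ln P)'=r(e^b-1)$, and the equation for $V$ becomes

$$b'/r=b-(e^b-1)-(k/r^2)\ln P+\text{const}.$$

Differentiation gives Eq. (19). For $r=0$, Eq. (19) follows directly. In either case $b$ determines $Q$, and the only constant solution, $b=0$, corresponds to $Q=1$.

*Uniqueness.* Appendix B shows that a nonconstant minimizer has least period one. Appendix C shows that Eq. (19) has no solution of least period one if $k\le4\pi^2$, and exactly one, up to translation, if $k>4\pi^2$. In the second case $Q=1$ is not a minimizer, because

$$S_k[1+\epsilon\cos2\pi\theta]=\frac{\epsilon^2}{4}\,\frac{4\pi^2-k}{4\pi^2+r^2}+O(\epsilon^3).$$

Thus the minimizer $Q^{(k)}$ is unique up to translation for every $k>0$.

*The constraint.* Put $w(k)=W[Q^{(k)}]$. If $k_n\to k$, every weak limit point of $Q^{(k_n)}$ minimizes $S_k$. By uniqueness, $w$ is continuous. It vanishes for $k\le4\pi^2$. Comparison with any bounded density $\tilde Q$ gives

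$$w(k)\ \ge\ W[\tilde Q]-\frac{H[\tilde Q]}{k+r^2}.$$

Hence $w(k)\to\max W$ as $k\to\infty$. This maximum is attained only at point masses. It equals $H[K]/r^2$ for $r>0$, and $1/24$ for $r=0$.

Every prescribed value of $W$ in the stated range is therefore some $w(k)$. Any density with $W[Q]=w(k)$ has $D[Q]\ge D[Q^{(k)}]$, with equality only for translates of $Q^{(k)}$. Together with Eqs. (6) and (8), this proves Theorem 3.

For $r=0$, the condition $\int G=0$ fixes $\alpha$ and gives $\int y=0$. Equation (19) then integrates to $b'=-ky$, that is, $b'\circ F=kG$. Since $b\circ F=-\ln F'$, this is Eq. (20). Conversely, Eq. (20) gives $b'\circ F=kG$, and differentiating recovers Eq. (19). This proves Theorem 4(i). ∎

As $k\downarrow4\pi^2$, the orbit of Eq. (19) shrinks to its center and becomes sinusoidal. As $k\to\infty$, the density $Q^{(k)}$ concentrates at a point, up to translation, and the PRC approaches a sawtooth. The crossover found in Ref. [6] thus has a counterpart at every impulse rate.

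## IV. DISCUSSION

For order-preserving PRCs, the squared amplitude sets a lower limit on the speed of stochastic synchronization. We found the best linear form of this limit at every Poisson rate. It increases with the rate up to about $3.63$ impulses per period and then decreases. Equation (16) gives a second guarantee that needs only $\omega$, $\lambda$, and the histogram of the phases at which one oscillator receives its impulses.

The results concern the phase model (1). Applying them to a limit cycle requires relaxation to the cycle between impulses, which the dead time of Sec. III B can provide. Order preservation cannot be dropped, since PRCs that fold the circle can have $\Lambda>0$ [4,6]. Theorem 4 concerns $\nu=0$, and makes no claim about the fourth-order problem of Ref. [6] with a smoothness constraint.

Two refinements remain open. First, the curves that make Eq. (12) sharp have a mean shift between a quarter and a half of a cycle, so narrower classes of PRCs may have better constants and different best rates. Second, when $B$ and $r>0$ are both prescribed, we have determined the slowest exponent only up to the constant in Eq. (18).

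## APPENDIX

### A. Estimates at large amplitude

We prove Theorem 2. Put $\delta=1-12B$. For fixed $\theta$, the function $L(x)=F(\theta+x)-F(\theta)$ is a distribution function on $[0,1]$. Substituting $L=x+G(\theta+x)-G(\theta)$ gives

$$1-12\operatorname{Var}G=6\iint L(1-L)\,dx\,d\theta=3\int d\theta\iint_{[\theta,\theta+1]^2}|\sigma-\sigma'|\,F'(\sigma)F'(\sigma')\,d\sigma\,d\sigma'. \tag{23}$$

The second equality holds because $2\int L(1-L)\,dx$ is the mean distance between two independent samples from $L$. In particular, $\delta>0$.

#### 1. Lower bound

Let $M=\max P$. Among densities bounded by $M$, the mean of $\ln|\sigma-\sigma'|$ in $\sigma'$ is least for the uniform density on an interval of length $1/M$ centered at $\sigma$. That least value is $-\ln(2eM)$. Jensen's inequality with respect to $P$, together with Eq. (5), gives

$$\int_\theta^{\theta+1}|\sigma-\sigma'|F_c'(\sigma')\,d\sigma'\ \ge\ \frac{e^{-H[Q_c]}}{2eM}.$$

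Insert this in Eq. (23) and average over $c$. Using Jensen's inequality again, and $\langle H[Q_c]\rangle=h+H[P]\le h+\ln M$, we obtain

$$\delta\ \ge\ \frac{3e^{-h}}{2eM^2}\ \ge\ \frac{e^{-h}}{2M^2}.$$

The Bretagnolle–Huber inequality [15] states that $\frac12\int|Q-P|\le[1-\exp(-\int Q\ln(Q/P))]^{1/2}$. With Eqs. (3), (6) and (7), it gives

$$M\le1+\tfrac12\int|P'|\le1+r\sqrt{1-e^{-h}}.$$

Put $z=\sqrt{e^h-1}$. The last two displays imply

$$(2\delta)^{-1/2}\le Me^{h/2}\le1+(1+r)z.$$

If $\delta\le1/8$, the left side is at least $2$, so $z^2\ge1/[8\delta(1+r)^2]\ge X$. If $\delta>1/8$, Theorem 1 gives $z^2\ge h\ge2\pi^2B/(1+r)^2\ge X$. In both cases $h\ge\ln(1+X)$.

#### 2. Upper bound

For $P=KQ$, Jensen's inequality gives

$$e^{D[Q]}-1\ \le\ \int\frac{(Q-P)^2}{P}=\frac1{r^2}\int\frac{P'^2}{P}. \tag{24}$$

For the family of Sec. II C with $\epsilon\le1/2$, the right side is at most $\epsilon^2(1-\kappa^2)\le8\pi^2\epsilon^2/(1+r)^2$. By Eq. (11) and continuity in $\epsilon$, this proves the upper bound for all $B\le B_0$, where $B_0>0$ is absolute.

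For $B>B_0$, it suffices to construct a PRC of squared amplitude $B$ with $e^h-1\le C'/[\delta(1+r)^2]$. Define $\ell>0$ and $m$ by

$$m=\ell+\frac2{1+r},\qquad48\,\ell m=\delta.$$

Then $\ell<1/6$. On $[-\frac12,\frac12]$, let $q=\ell^{-1}\cos^2(\pi\theta/2\ell)$ for $|\theta|\le\ell$, and $q=0$ elsewhere. The density $p=Kq$ satisfies

$$\int_{-1/2}^{1/2}|\theta|\,p\,d\theta\le\min(\tfrac12,\ \ell+1/r)\le m.$$

Let $\Phi$ be the distribution function of $p$ on this interval. The integral $\int\min(\Phi,1-\Phi)$ is the mean distance to the median, so it is at most $m$.

For $0<\eta\le1$, apply Eq. (8) to $Q_\eta=(1-\eta)q+\eta$, choosing $\alpha$ so that $F(1/2)=0$. Let $d(\theta)$ be the distance from $F(\theta)$ to the nearest integer. Since $Q_\eta$ is even,

$$\int_0^{d(\theta)}Q_\eta=\min(\Phi_\eta,1-\Phi_\eta),$$

where $\Phi_\eta$ is the distribution function of $KQ_\eta$. Also $\int_0^dq\ge d/(2\ell)$ for $0\le d\le\ell$. Except at the median of $p$, it follows that $\limsup_{\eta\to0}d\le2\ell\min(\Phi,1-\Phi)$.

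Since $L(1-L)\le d(\theta)+d(\theta+x)$, Eq. (23) yields

$$\limsup_{\eta\to0}\,(1-12\operatorname{Var}G)\le24\,\ell m=\delta/2.$$

At $\eta=1$ the variance is zero. By continuity, some $\eta$ gives $\operatorname{Var}G=B$. Relative entropy is jointly convex, so $D$ is convex. Since $D[1]=0$, this PRC has $h\le D[q]$. There are two cases.

If $\ell\le1/(1+r)$, then $m\le3/(1+r)$. We have $H[q]\le\ln(1/\ell)$, and comparison with the density $e^{-|\theta|/m}/(2m)$ on the line gives $H[p]\ge-\ln(2em)$. Thus

$$e^h\le\frac{2em}{\ell}=\frac{96\,e\,m^2}{\delta}\le\frac{864\,e}{\delta(1+r)^2}.$$

If $\ell>1/(1+r)$, then $r>1$ and $\delta\le144\ell^2$. By the Cauchy–Schwarz inequality, convolution does not increase $\int q'^2/q=\pi^2/\ell^2$. Equation (24) gives

$$e^h-1\le\frac{\pi^2}{r^2\ell^2}\le\frac{576\,\pi^2}{\delta(1+r)^2}.$$

This completes the proof of Theorem 2. ∎

### B. Wavenumber of the minimizers

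Let $Q$ be a nonconstant minimizer of $S_k$, and let $y$ be a periodic primitive of $Q/P-1$. Then

$$P=\frac{e^{ry}}{\int e^{ry}},\qquad Q=P(1+y').$$

These formulas define an admissible pair for every periodic Lipschitz function $y$ with $y'>-1$. The value of $S_k$ depends only on the joint distribution of $(y,y')$ under $d\theta$.

Suppose that $y$ has period $1/n$ with $n\ge2$. Choose a regular value in the range of $y$. Its level set cuts the circle into at least four arcs, on which $y$ lies alternately above and below this value.

Exchange two adjacent arcs, so that two upper arcs meet. The new function is continuous and has the same joint distribution, so it also gives a minimizer. But its derivative jumps where the upper arcs meet, and every minimizer is smooth. Hence the least period is one.

### C. Phase-plane analysis

We use Waldvogel's method for the period of Lotka–Volterra cycles [16] and Chicone's convexity condition [17]. For $r=0$, Eq. (19) is the periodic mean-field equation studied in Ref. [18].

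On a periodic solution, $b'$ vanishes somewhere. Since $k+rb'$ satisfies a homogeneous linear equation, it is positive everywhere. For $r>0$, put $v=\ln(1+rb'/k)$. Then

$$b'=\frac kr(e^v-1),\qquad v'=-r(e^b-1),$$

which is the Lotka–Volterra system for $(e^b,e^v)$.

Let $g$ be the increasing analytic function defined by $e^{g(\xi)}-1-g(\xi)=\xi^2/2$. It satisfies $g'(0)=1$ and $(e^g-1)g'=\xi$. Substitution shows that the nonconstant orbits are

$$b=g(R\cos\varphi),\qquad v=g\big(-rR\sin\varphi/\sqrt k\big),\qquad R>0,$$

and that their periods are

$$T(R)=\frac1{\sqrt k}\int_0^{2\pi}g'(R\cos\varphi)\,g'\big(-rR\sin\varphi/\sqrt k\big)\,d\varphi. \tag{25}$$

For $r=0$ the orbits are $b=g(R\cos\varphi)$, $b'=-\sqrt k\,R\sin\varphi$, and Eq. (25) still holds.

Write $g'^2=N(g)$, where $N(b)=2(e^b-1-b)/(e^b-1)^2$. Then $g'''=\frac12N''(g)\,g'$. With $x=e^b-1$, differentiation gives

$$N''(b)=\frac{2(1+x)}{x^4}\Big[2(3+2x)\phi_0(x)-3x^2\Big].$$

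This is positive for $x\ne0$, by Eq. (13) with $t=0$. So $g'$ is positive and strictly convex, and its even part increases strictly and without bound on $[0,\infty)$.

By symmetry, both factors $g'$ in Eq. (25) may be replaced by this even part. Therefore $T(R)$ increases strictly from $2\pi/\sqrt k$ to infinity. An orbit of least period one exists exactly when $k>4\pi^2$, and it is then unique.

### D. Excitatory and inhibitory impulses

We prove Theorem 4(ii). Here $h=\int\phi(G')\,d\theta$, with $\phi(x)=-\frac12\ln(1-x^2)$. Put $W=\frac12\int G^2$, and minimize $h-kW$ over functions $x=G'$ with $|x|\le1$ and $\int x=0$. This set is weakly compact in $L^2$, the functional $h$ is lower semicontinuous, and $W$ is convex and weakly continuous. A minimizer therefore exists.

As in Sec. III D, it also minimizes $\int[\phi(x)-kVx]$, where $V'=-G$ is held fixed. Since $\phi'$ is an increasing bijection from $(-1,1)$ onto $\mathbb R$, we obtain $\phi'(G')=kV+\text{const}$. The minimizer is thus smooth, has $|G'|<1$, and solves Eq. (21). The argument of Appendix B, applied to $G$, shows that it is zero or has least period one.

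Put $u=\phi'(G')$, and let $\chi$ be the inverse of $\phi'$. Equation (21) becomes $u''=-k\chi(u)$, with $G=-u'/k$. The function $\chi$ is odd, and $\chi(u)/u=1-\chi(u)^2$ decreases strictly from $1$ to $0$ for $u>0$. The orbit of amplitude $R$ has period

$$4\int_0^1\Big(2k\int_s^1\sigma\,\frac{\chi(R\sigma)}{R\sigma}\,d\sigma\Big)^{-1/2}ds,$$

which increases strictly from $2\pi/\sqrt k$ to infinity. For $k>4\pi^2$, a small sinusoid makes $h-kW$ negative. The minimizer is therefore zero for $k\le4\pi^2$, and otherwise it is the unique solution of least period one, up to translation.

The continuity argument of Sec. III D shows that these solutions take every value of $B$ between zero and its supremum, and are the unique minimizers of $h$ at those values. It remains to find the supremum. A periodic function crosses each intermediate level at least twice, so the monotone rearrangement of $G$ has slope at most $1/2$. Hence $B\le1/48$, the value for the triangular wave of slopes $\pm1$. ∎
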